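# Optimal Measurement and Round Complexity for Learning a Vector from Continuous Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous encoder needs $m$ real numbers to represent a vector in $\mathbb R^m$, whatever the decoder. However, this barrier disappears when each measurement may depend on earlier outcomes. Krieg, Novak and Ullrich showed that $\lceil\log_2m\rceil+1$ adaptive continuous measurements learn the vector to any precision, and left open whether fewer suffice. We prove that their count is exactly optimal for every $m$. Below this threshold, $n$ measurements leave an error of at least $(1-2^{n-1}/m)/\pi$ on the unit ball of every norm. We then determine how much of the saving survives when the measurements are taken in only $r$ rounds. For every $r\ge3$ and every $m$, the optimal count is within one of the least $k_1+\dots+k_r$ satisfying $\prod_i(k_i+1)\ge2m$. For each fixed $r\ge3$, the two agree for almost all $m$. With two rounds, the optimal count is $\sqrt{8m}-O(\log m)$. The lower bounds rest on two coincidence arguments, one for equilateral polygons and one for perfect matchings of point configurations.

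## 1 Introduction

Many lower bounds in learning theory treat a learner as a continuous encoder followed by a decoder. The encoder summarizes its input in a few real numbers, and topology limits how few they can be. This argument underlies nonlinear widths (DeVore et al., 1989), limits on neural approximation with continuously selected weights (Yarotsky, 2018), and latent-dimension bounds for set models (Wagstaff et al., 2022).

Learners also make discrete decisions. They inspect part of the input, choose a branch or an expert, and then decide what to compute next. Krieg, Novak and Ullrich (2024) showed that such adaptivity gives an exponential saving: $\lceil\log_2m\rceil+1$ adaptively chosen continuous measurements recover any vector in $\mathbb R^m$ to any prescribed accuracy. They posed the lower bound as an open problem.

However, the standard topological tools do not match their algorithm. Covering dimension shows that $n$ measurements fail in dimension $2^n$, whereas the algorithm reaches dimension $2^{n-1}$. Arguments that produce an indistinguishable antipodal pair cannot close this gap (Remark 4.2). The algorithm is also fully sequential, so it does not tell us what a few rounds of parallel measurements can achieve. We study two questions.

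**(Q1)** *Necessary number of measurements:* Exactly how many adaptive continuous measurements are needed to learn a vector in $\mathbb R^m$?

**(Q2)** *Learning with limited adaptivity:* How many are needed if they must be taken in $r$ rounds?

Our contributions are the following.

**1. Measurement complexity.** The answer to (Q1) is $\lceil\log_2m\rceil+1$ for every $m$. More generally, batches of sizes $k_1,\dots,k_{r-1}$ followed by one scalar measurement can learn $\mathbb R^m$ if and only if $m\le\prod_{i<r}(k_i+1)$. In higher dimensions we give an explicit error bound that holds in every norm.

**2. Round complexity.** A batch of $k$ measurements multiplies the learnable dimension by $k+1$, except that the last batch multiplies it by only about half as much. This answers (Q2) to within one measurement for all $r\ge3$ and all $m$, and exactly for almost all $m$. For two rounds the additive uncertainty is $O(\log m)$.

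**3. Routed encoders and operator approximation.** We bound the number of experts that a routed encoder needs, exactly so for scalar codes. We also identify the singular value that governs adaptive approximation of operators between Hilbert spaces.

**Table 1.** Bounds on the largest learnable dimension. Here $\Pi=\prod_{i\le r}(k_i+1)$ and $N=\prod_{i<r}(k_i+1)$.

| Source | $n$ sequential measurements | Batches $k_1,\dots,k_r$ |
|---|---|---|
| Krieg et al. (2024) | $\ge2^{n-1}$ | |
| Iterated width inequality of Gromov (1988) | $\le2^n-1$ | $\le\Pi-1$ |
| **This paper** | $=2^{n-1}$ | $=\Pi/2$ if $k_r=1$ |
| | | $\ge\Pi/2$ if $k_r$ is odd |
| | | $\le\frac\Pi2\bigl(1+\frac{1+\log_2N}{N}\bigr)$ always |

## 2 Related Work

**Adaptive continuous information.** Our construction extends that of Krieg et al. (2024), including a device for the last coordinate that they credit to M. Dolbeault. Krieg and Ullrich (2026) survey the area. Ullrich (2026) takes up the lower-bound question through a Borsuk–Ulam theorem for adaptive measurements. We had access to only part of that paper and do not use or restate its bounds. Remark 4.2 gives the limit of any argument based on antipodal pairs. Tradeoffs between rounds and measurements have also been studied for linear sensing (Price and Woodruff, 2013; Kacham and Woodruff, 2023).

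**Widths and embeddings.** Gromov (1988) bounded the Urysohn width of a space in terms of the fibers of a map; see also Balitskiy and Berdnikov (2022). Our reduction from encoders to covers adapts that argument. The last stage of our construction is a noncompact version of the fact that a $d$-dimensional polyhedron times an interval embeds in $\mathbb R^{2d+1}$ (Repovš et al., 1995). We prove the versions we need.

**Equivariant topology.** Cyclic actions on polygons appear in work on billiards (Karasev, 2009) and on markers in topological dynamics (Tsukamoto et al., 2022). Spheres arranged along a binary tree appear in the cohomology of configuration spaces (Hung, 1990) and in the waist theorem (Gromov, 2003; Memarian, 2011). We use both families of test spaces. For polygons, we add a test whose dimension does not grow with the number of vertices. For trees, we count solutions over all matchings between sibling subtrees.

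## 3 Preliminaries

**Measurement model.** Let $B$ be the closed unit ball of a norm $\|\cdot\|$ on $\mathbb R^m$. A *profile* is a tuple $\mathbf k=(k_1,\dots,k_r)$ of positive integers.

**Definition 3.1 (Adaptive continuous encoder).** An encoder with profile $\mathbf k$ computes
$$y_i=f_i(x;y_1,\dots,y_{i-1})\in\mathbb R^{k_i},\qquad i=1,\dots,r,$$
where $f_i$ is continuous in $x\in\mathbb R^m$ for each fixed history. Its dependence on the history is arbitrary. An arbitrary decoder maps the *transcript* $(y_1,\dots,y_r)$ to an estimate $\widehat x$. The *error* is $\sup_{x\in B}\|x-\widehat x\|$.

**Definition 3.2 (Capacity and complexity).** The *capacity* $C(\mathbf k)$ is the largest $m$ for which profile $\mathbf k$ permits arbitrarily small error. Let $n_r(m)$ be the least $\sum_ik_i$ over profiles with at most $r$ rounds and $C(\mathbf k)\ge m$. Let $n(m)=\min_rn_r(m)$.

Capacity does not depend on the norm, and a profile that works in dimension $m$ works in every smaller dimension. Our constructions are accurate on all of $\mathbb R^m$, so the results also hold when accuracy is required there, as in Krieg et al. (2024). The Borsuk–Ulam theorem gives $n_1(m)=m$.

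Throughout, we write
$$N=\prod_{i<r}(k_i+1),\qquad k=k_r .$$
Two points of $B$ at distance at least $\delta$ with the same transcript force an error of at least $\delta/2$. All our lower bounds produce such a pair.

## 4 Measurement and Round Complexity

### 4.1 Construction and Exact Measurement Complexity

The construction has two stages. Suppose $k=2d+1$ and $m=N(d+1)$, and write $x=(w,t)\in\mathbb R^{m-1}\times\mathbb R$.

**Stage 1: routing.** Cover $\mathbb R^{m-1}$ by $m$ families of small cubes, disjoint within each family. Divide the families into $N$ groups of $d+1$. The first $r-1$ rounds find a group that covers $w$.

**Stage 2: coding.** The overlaps of the cubes in that group form a simplicial complex of dimension at most $d$. The last round embeds the product of this complex and the $t$-axis in $\mathbb R^{2d+1}$. Appendix A gives the details.

When the last batch is a single number, the construction is exactly optimal.

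**Theorem 4.1.** *Let $\mathbf k$ be a profile with $k_r=1$.*

**(a) Capacity.** *$C(\mathbf k)=N$.*

**(b) Error.** *If $m>N$, then for every norm and every encoder with profile $\mathbf k$, there are two points of $B$ with the same transcript at distance at least $\frac2\pi(1-\frac Nm)$. The error is therefore at least $\frac1\pi(1-\frac Nm)$.*

**(c) Number of measurements.** *For every $m\ge1$,*
$$n(m)=\lceil\log_2m\rceil+1 .$$

Part (b) is the main step. An accurate encoder yields a cover of $B$ by $N$ sets, each with a real function that separates its distant pairs (Appendix B). We look for an equilateral $p$-gon with long edges inside one of these sets, where $p$ is a large prime. Polygons have about $mp$ degrees of freedom, and these requirements impose about $Np$ equations.

Along such a polygon, the separating function has a nonconstant pattern of rises and falls. One complex number detects this pattern, however large $p$ is. Ruling it out for all $N$ functions therefore costs only $2N$ more equations. When $m>N$, a Borsuk–Ulam theorem for $\mathbb Z_p$ solves all the equations at once, which is a contradiction (Appendix C).

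**Remark 4.2 (Antipodal pairs do not suffice).** The sphere in $\mathbb R^m$ is covered by $m+1$ closed sets that contain no antipodal pair, namely the radial projections of the facets of a centered simplex. If $m\le2^n-1$, bisection with $n$ distance measurements finds one that contains $x$. The transcripts of $x$ and $-x$ then always differ. So in the whole range $2^{n-1}<m<2^n$, Theorem 4.1(b) would be false if the pair were required to be antipodal.

### 4.2 Learning with Limited Adaptivity

With few rounds, the last batch should be large as well. Let $\kappa(N)$ be the least positive integer $t$ such that $2^N$ divides $t!$. It is even and at most $N+\log_2N+1$ (Lemma E.1).

**Theorem 4.3.** *Every profile satisfies*
$$N\Bigl\lceil\frac k2\Bigr\rceil\ \le\ C(\mathbf k)\ \le\ \frac{k+1}2\,\kappa(N)\ \le\ \frac{k+1}2\,(N+\log_2N+1).$$
*If $m>(k+1)\kappa(N)/2$, the error is at least $1/\kappa(N)$ in every norm.*

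The factor $1/2$ comes from pairing. For each of the $N$ sets in the cover, we pair up the points of a finite configuration. Imposing $k+1$ equations on a pair forces both of its points out of that set, so each set costs $(k+1)/2$ equations per point. Appendix D shows that nearly all of the $m$ degrees of freedom per point can be spent on such equations.

To optimize over profiles, define
$$P_r(n)=\max\Bigl\{\prod_{i=1}^r(k_i+1):k_i\in\mathbb Z_{\ge0},\ \sum_ik_i=n\Bigr\},\qquad \bar n_r(m)=\min\{n:P_r(n)\ge2m\}.$$
The maximum is attained when the $k_i$ differ by at most one.

**Theorem 4.4.**

**(a) Three or more rounds.** *For all $r\ge3$ and $m\ge1$,*
$$|n_r(m)-\bar n_r(m)|\le1 .$$

**(b) Exact value.** *For each fixed $r\ge3$, we have $n_r(m)=\bar n_r(m)$ for all $m$ outside a set of natural density zero.*

**(c) Two rounds.** *For all $m\ge1$,*
$$\sqrt{8m}-\tfrac12\log_2m-\tfrac92\ \le\ n_2(m)\ \le\ \sqrt{8m}.$$

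In particular, $n_r(m)\sim r(2m)^{1/r}$ for each fixed $r\ge2$. For $m=10^6$, one round needs $10^6$ measurements and two rounds need between $2814$ and $2828$. Three rounds need exactly $375$, and unrestricted adaptivity needs exactly $21$. The proofs are in Appendix E.

### 4.3 Routed Encoders and Operator Approximation

**Routed encoders.** Suppose a router selects one of $N\ge2$ experts by maximizing continuous scores, and the selected expert outputs a continuous code in $\mathbb R^k$. The $N-1$ score differences determine the choice, so this is an encoder with profile $(N-1,k)$. Our construction also has this form, with negative distances as scores.

Hence scalar codes permit arbitrarily accurate reconstruction if and only if $N\ge m$. For each fixed odd $k$, the least sufficient number of experts is $2m/(k+1)+O(\log m)$.

**Operator approximation.** Let $S$ be a compact operator between real Hilbert spaces, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $e_n(S)$ be the infimal worst-case error in approximating $Sf$, for $\|f\|\le1$, from $n$ adaptive continuous measurements of $f$.

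**Corollary 4.5.** *With $N=2^{n-1}$,*
$$\frac{\sigma_{N+1}}{\pi(N+1)}\ \le\ \sup_{m>N}\frac{\sigma_m}\pi\Bigl(1-\frac Nm\Bigr)\ \le\ e_n(S)\ \le\ \sigma_{N+1}.$$

*Proof.* For the lower bound, apply Theorem 4.1(b) on the span of the first $m$ right singular vectors, where $\|Sf\|\ge\sigma_m\|f\|$. For the upper bound, learn the first $N$ singular coordinates to arbitrary accuracy with the algorithm of Krieg et al. (2024). ∎

## 5 Conclusion

Learning a vector in $\mathbb R^m$ takes exactly $\lceil\log_2m\rceil+1$ adaptive continuous measurements, which settles the question of Krieg, Novak and Ullrich. With three or more rounds, the condition $\prod_i(k_i+1)\ge2m$ determines the optimal total to within one measurement. The exact capacity of a general profile whose last batch has size at least two remains open, as does the best error just above capacity.

## Appendix A. The Encoder

We use the standard cover by shifted cubes. For $q\ge1$ and $j\in\{0,\dots,q\}$, *family $j$* consists of the pairwise disjoint open cubes
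$$z+\tfrac j{q+1}\mathbf 1+(0,1)^q,\qquad z\in\mathbb Z^q.$$
The *core* of a cube is obtained by replacing $(0,1)$ with $[\alpha,1-\alpha]$, where $\alpha=\frac1{2(q+1)}$.

**Lemma A.1.** *The cores of the $q+1$ families cover $\mathbb R^q$.*

*Proof.* Each coordinate of a point is at distance less than $\alpha$ from $\frac j{q+1}+\mathbb Z$ for at most one $j$. The $q$ coordinates therefore exclude at most $q$ families. ∎

**Proposition A.2.** *$C(\mathbf k)\ge N\lceil k/2\rceil$, and arbitrarily small error is achievable on the whole space.*

*Proof.* By ignoring one measurement when $k$ is even, we may assume $k=2d+1$. Put $m=N(d+1)$. The case $m=1$ is trivial, so let $q=m-1\ge1$ and write $x=(w,t)\in\mathbb R^q\times\mathbb R$.

Divide the $m$ families into $N$ groups of $d+1$, and let $F_c$ be the union of the cores in group $c$. These sets are closed and cover $\mathbb R^q$.

*Routing.* Maintain an index set $I$ with $w\in\bigcup_{c\in I}F_c$, starting from $I=\{1,\dots,N\}$. In round $i<r$, split $I$ into $k_i+1$ equal parts. For each of the first $k_i$ parts, measure the distance from $w$ to the union of its sets. Keep a part at distance zero if there is one, and keep the last part otherwise. After round $r-1$ we know an index $c$ with $w\in F_c$.

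*Mapping to a complex.* List the open cubes of group $c$ as $Q_1,Q_2,\dots$. Let $K$ be their nerve, that is, the set of probability vectors $z=(z_j)$ such that the cubes with $z_j>0$ have a common point. This is a locally finite simplicial complex, and each $z\in K$ has at most $d+1$ nonzero entries.

Define a continuous map $\chi:F_c\to K$ by
$$\chi_j(w)=\frac{\operatorname{dist}(w,\mathbb R^q\setminus Q_j)}{\sum_l\operatorname{dist}(w,\mathbb R^q\setminus Q_l)} .$$
If $\chi(w)=\chi(w')$, then $w$ and $w'$ lie in a common cube, so $\|w-w'\|_\infty<1$.

*Coding.* Define $h:K\to\mathbb R^{2d}$ by $h(z)=\sum_jz_j(j,j^2,\dots,j^{2d})$. Let $D$ be the set of $z$ for which $h(z)=h(z')$ for some $z'\ne z$. We claim that each simplex contains only finitely many points of $D$. For $d=0$ each simplex is a point, so assume $d\ge1$.

For such a pair, $v=z-z'$ is a nonzero solution of $\sum_jv_jj^e=0$ for $e=0,\dots,2d$. By the Vandermonde determinant, $v$ has at least $2d+2$ nonzero entries. Hence $z$ and $z'$ have disjoint supports of size $d+1$. On any $2d+2$ indices the solution is unique up to scale, so the two supports determine $z$.

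The equation for $e=1$ gives $\min\operatorname{supp}z'\le\max\operatorname{supp}z$. By local finiteness, each support of $z$ leaves finitely many possible supports of $z'$. This proves the claim.

Thus $D$ is closed, discrete and countable. By Tietze's theorem, some continuous $\psi:K\to\mathbb R$ takes distinct integer values on $D$. Fix a homeomorphism $s:\mathbb R\to(0,1)$. The map
$$(z,t)\longmapsto\bigl(h(z),\ \psi(z)+s(t)\bigr)\in\mathbb R^{2d+1}$$
is injective. Indeed, if $h(z)=h(z')$ with $z\ne z'$, then $|\psi(z)-\psi(z')|\ge1$, so the last coordinates differ. If $z=z'$, the last coordinate determines $t$.

Compose this map with $\chi$ and extend it continuously from the closed set $F_c\times\mathbb R$ to $\mathbb R^m$. This is the last batch. The decoder returns any point of $F_c\times\mathbb R$ that has the observed value. Its error in the maximum norm is at most $1$, and rescaling gives any prescribed error. ∎

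## Appendix B. From Adaptive Encoders to Covers

Fix $\delta>0$ and $k\ge1$. Call a compact set $F\subset\mathbb R^m$ *resolved* if some continuous $g:\mathbb R^m\to\mathbb R^k$ satisfies $g(x)\ne g(x')$ for all $x,x'\in F$ with $\|x-x'\|\ge\delta$. Compact subsets of resolved sets are resolved.

**Lemma B.1.** *(a) Every resolved set lies in the interior of a resolved set. (b) A finite union of pairwise disjoint resolved sets is resolved.*

*Proof.* (a) Let $g$ resolve $F$. Suppose that, for every $j$, the closed $1/j$-neighborhood of $F$ contains a pair at distance at least $\delta$ on which $g$ agrees. A subsequence of these pairs converges to such a pair in $F$, a contradiction.

(b) Each set has a compact image under its resolving map. Translate the maps so that these images are disjoint. Together they define a continuous map on the union, which extends to $\mathbb R^m$ by Tietze's theorem. ∎

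**Lemma B.2 (Cover).** *Let $X\subset\mathbb R^m$ be compact. Suppose that, for an encoder with profile $\mathbf k$, any two points of $X$ with the same transcript are at distance less than $\delta$. Then $X$ is covered by $N$ resolved sets.*

*Proof.* We use induction on $r$. For $r=1$, the map $f_1$ resolves $X$.

Let $r>1$ and $N'=N/(k_1+1)$. For $y\in f_1(X)$, the later rounds with first outcome fixed to $y$ satisfy the hypothesis on the compact set $X\cap f_1^{-1}(y)$. By induction and Lemma B.1(a), this set lies in a union $U_y$ of the interiors of $N'$ resolved sets. The set
$$O_y=\mathbb R^{k_1}\setminus f_1(X\setminus U_y)$$
is an open neighborhood of $y$, and $X\cap f_1^{-1}(O_y)\subseteq U_y$.

Since $f_1(X)$ is compact, we can scale the cover of Lemma A.1 in $\mathbb R^{k_1}$ so that every core meeting $f_1(X)$ lies in some $O_y$. There are finitely many such cores. For each of them, say $Q$, we can therefore write
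$$X\cap f_1^{-1}(Q)=F_{Q,1}\cup\dots\cup F_{Q,N'}$$
with every $F_{Q,c}$ resolved.

For a fixed family and a fixed $c$, the sets $F_{Q,c}$ are pairwise disjoint, so their union is resolved by Lemma B.1(b). These $(k_1+1)N'=N$ unions cover $X$. ∎

**Corollary B.3.** *Under the hypothesis of Lemma B.2 with $X=B$, there are continuous maps $\varphi_c:\mathbb R^m\to[0,1]$ and $g_c:\mathbb R^m\to\mathbb R^k$, for $c=1,\dots,N$, such that $\sum_c\varphi_c=1$ on $B$ and*
$$\varphi_c(x)>0,\quad\varphi_c(x')>0,\quad\|x-x'\|\ge\delta\quad\Longrightarrow\quad g_c(x)\ne g_c(x').\tag{1}$$

*Proof.* By Lemmas B.1(a) and B.2, the interiors $A_c$ of $N$ resolved sets cover $B$. Let $g_c$ be their resolving maps. Put $\psi_c=\operatorname{dist}(\cdot,\mathbb R^m\setminus A_c)$ and $\beta=\min_B\sum_c\psi_c>0$. Take $\varphi_c=\psi_c/\max\{\beta,\sum_l\psi_l\}$. ∎

## Appendix C. Equilateral Polygons: Proof of Theorem 4.1

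We use the following case of Dold's theorem (Dold, 1983).

**Fact C.1.** *Let $p$ be prime, and let $U$ and $V$ be finite-dimensional real orthogonal representations of $\mathbb Z_p$ with no nonzero fixed vectors. If $\dim U>\dim V$, then every continuous equivariant map from the unit sphere of $U$ to $V$ has a zero.*

By radial scaling, the unit sphere of any invariant norm on $U$ may be used.

Let $p$ be an odd prime, $\zeta=e^{2\pi\mathrm i/p}$, and $L$ an integer with $1\le L<(p+1)/2$. Consider the polygons that have no low frequencies:
$$E=\Bigl\{x:\mathbb Z_p\to\mathbb R^m\ :\ \sum_tx_t\zeta^{-jt}=0\text{ for all }|j|\le L-1\Bigr\}.$$
This space has real dimension $m(p+1-2L)$. Cyclic shifts act on it. They have no nonzero fixed vector, because every $x\in E$ has mean zero.

The next lemma is a discrete Bohr inequality, proved with the classical Fejér–Korovkin kernel.

**Lemma C.2 (A long edge).** *For every $x\in E$ and every norm,*
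$$\max_t\|x_t\|\le\frac{\pi p}{4(L+1)}\max_t\|x_{t+1}-x_t\| .$$

*Proof.* Put $a_j=\sin\frac{\pi j}{L+1}$ and
$$\Gamma(t)=\frac{\bigl|\sum_{j=1}^La_j\zeta^{jt}\bigr|^2}{p\sum_{j=1}^La_j^2}.$$
Then $\Gamma\ge0$ and $\sum_t\Gamma(t)=1$. Since $a_0=a_{L+1}=0$ and $a_{j-1}+a_{j+1}=2a_j\cos\frac\pi{L+1}$,
$$\sum_t\Gamma(t)\cos\frac{2\pi t}p=\frac{\sum_{j=1}^{L-1}a_ja_{j+1}}{\sum_{j=1}^La_j^2}=\cos\frac\pi{L+1}.$$
Equivalently, $\sum_t\Gamma(t)\sin^2\frac{\pi t}p=\sin^2\frac\pi{2(L+1)}$.

Represent residues by integers with $|t|<p/2$, so that $|t|\le\frac p2|\sin\frac{\pi t}p|$. By Cauchy–Schwarz,
$$\sum_t\Gamma(t)|t|\le\frac p2\sin\frac\pi{2(L+1)}\le\frac{\pi p}{4(L+1)} .$$

The kernel $\Gamma$ contains only frequencies $|j|\le L-1$, so $\sum_t\Gamma(t)x_{s-t}=0$ for every $s$. Hence $x_s=\sum_t\Gamma(t)(x_s-x_{s-t})$. The norm of $x_s-x_{s-t}$ is at most $|t|$ times the longest edge, and the lemma follows. ∎

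**Proof of Theorem 4.1(b).** Put $\theta=1-N/m\in(0,1)$ and $\delta=2\theta/\pi$. Suppose that any two points of $B$ with the same transcript are at distance less than $\delta$. Take $\varphi_c$ and the real-valued $g_c$ from Corollary B.3.

*Choice of polygons.* Choose an odd prime $p$ with $(p+1)\theta>2$. Let $L\ge1$ be the largest integer with $2L<(p+1)\theta$. Then
$$\dim E=m(p+1-2L)>m(p+1)(1-\theta)=N(p+1).\tag{2}$$
Let $\Sigma=\{x\in E:\max_t\|x_t\|=1\}$. Every vertex of a polygon in $\Sigma$ lies in $B$. Since $2(L+1)\ge(p+1)\theta$, Lemma C.2 gives
$$\max_t\|x_{t+1}-x_t\|\ge\frac{4(L+1)}{\pi p}>\delta\qquad\text{for all }x\in\Sigma.\tag{3}$$

*The test map.* Let $W$ be the $(p-1)$-dimensional space of real sequences on $\mathbb Z_p$ with mean zero. Define $\Phi:\Sigma\to W^N\oplus\mathbb C^N$ by the following components:

1. for $c=1,\dots,N-1$, the sequence $(\varphi_c(x_t))_t$ minus its mean;
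2. the sequence $(\|x_{t+1}-x_t\|)_t$ minus its mean;
3. for $c=1,\dots,N$, the number
$$\omega_c(x)=\Bigl(\min_t|\Delta_{c,t}|\Bigr)\sum_t\operatorname{sgn}(\Delta_{c,t})\,\zeta^t,\qquad\text{where }\Delta_{c,t}=g_c(x_{t+1})-g_c(x_t).$$

Each $\omega_c$ is continuous. Where the minimum is positive, the signs are locally constant. Where it is zero, continuity follows because the sum has modulus at most $p$.

The shift $(x_t)\mapsto(x_{t-1})$ shifts each $W$-component and multiplies each $\omega_c$ by $\zeta$. So $\Phi$ is equivariant, and its target has no nonzero fixed vector. The target has dimension $N(p-1)+2N=N(p+1)$. By (2) and Fact C.1, $\Phi(x)=0$ for some $x\in\Sigma$.

*The contradiction.* The components of type 1 vanish and $\sum_c\varphi_c=1$ on $B$. Hence $\varphi_c(x_t)$ is independent of $t$ for every $c\le N$. Choose $c$ for which this value is positive.

The component of type 2 vanishes, so all edges have the same length. By (3), this length exceeds $\delta$. Now (1) gives $\Delta_{c,t}\ne0$ for every $t$. Since $\sum_t\Delta_{c,t}=0$, both signs occur.

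The minimal polynomial of $\zeta$ over $\mathbb Q$ is $1+z+\dots+z^{p-1}$. A rational combination of $1,\zeta,\dots,\zeta^{p-1}$ therefore vanishes only if all its coefficients are equal. It follows that $\omega_c(x)\ne0$, contradicting $\Phi(x)=0$. ∎

**Proof of Theorem 4.1(a) and (c).** Part (b) gives $C(\mathbf k)\le N$, and Proposition A.2 gives the reverse inequality.

An encoder with $n$ measurements in total can take them one at a time, so it can be simulated with the profile $(1,\dots,1)$ of length $n$. By (a), this profile has capacity $2^{n-1}$. Hence $n(m)$ is the least $n$ with $2^{n-1}\ge m$. ∎

## Appendix D. Simultaneous Matchings: Proof of Theorem 4.3

Let $\xi$ be a real vector bundle of rank $D$ over a closed smooth $D$-manifold $T$, not necessarily connected. Write $\epsilon(\xi)=\langle w_D(\xi),[T]\rangle\in\mathbb Z_2$ for its mod 2 Euler number. We use three standard facts about Stiefel–Whitney classes (see Milnor and Stasheff, 1974).

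- **(E1)** Smooth sections transverse to the zero section exist, and $\epsilon(\xi)$ is the parity of the number of zeros of any such section. If $\xi$ has a continuous section with no zero, then $\epsilon(\xi)=0$.
- **(E2)** If $\xi=\xi'\oplus\eta$ and $Z$ is the zero set of a transverse section of $\xi'$, then $\epsilon(\xi)=\epsilon(\eta|_Z)$.
- **(E3)** The sum of $d$ tautological line bundles over $\mathbb RP^d$ has $\epsilon=1$.

**Lemma D.1 (Simultaneous matchings).** *Let $b_0,\dots,b_{J-1}$ be positive integers with $2^ib_i\le m-1$, and let $G_i:\mathbb R^m\to\mathbb R^{b_i}$ be continuous. There is a set $X\subset B$ of $2^J$ points, at pairwise distances at least $2^{1-J}$, with the following property. For every $i$ and every $x\in X$, some $x'\in X\setminus\{x\}$ satisfies $G_i(x')=G_i(x)$.*

*Proof.* **Step 1: the configuration spaces.** For $i=0,\dots,J$ we construct:

- a closed smooth manifold $T_i$;
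- a $2^i$-sheeted covering $\Lambda_i\to T_i$, whose fiber $\Lambda_i(\tau)$ we call the *leaves* of $\tau$;
- a continuous position map $\rho_i:\Lambda_i\to\mathbb R^m$;
- a vector bundle $\xi_i$ over $T_i$ of rank $\dim T_i$.

Let $T_0$ and $\Lambda_0$ be points, let $\rho_0=0$, and let $\xi_0$ have rank zero.

Given level $i<J$, put $d=2^ib_i$. Let $S^d$ be the Euclidean unit sphere in the first $d+1\le m$ coordinates, and set $v(u)=2^{i-J}u/\|u\|$. Consider all quadruples
$$(u,\tau,\tau',\sigma),\qquad u\in S^d,\quad\tau,\tau'\in T_i,\quad\sigma:\Lambda_i(\tau)\to\Lambda_i(\tau')\text{ a bijection}.$$
They form a finite covering of $S^d\times T_i\times T_i$. Let $T_{i+1}$ be the quotient of this covering by the free involution
$$(u,\tau,\tau',\sigma)\longmapsto(-u,\tau',\tau,\sigma^{-1}).$$

The leaves of a quadruple are the disjoint union of a first half $\Lambda_i(\tau)$ and a second half $\Lambda_i(\tau')$. The halves are regarded as disjoint even when $\tau=\tau'$. Set $\rho_{i+1}=v(u)+\rho_i$ on the first half and $\rho_{i+1}=-v(u)+\rho_i$ on the second.

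The bijection $\sigma$ gives each leaf $\ell$ a partner $\ell^*$ in the other half. Define two bundles by their fibers:
$$\xi'=\xi_i(\tau)\oplus\xi_i(\tau'),\qquad \eta=\{F:\text{leaves}\to\mathbb R^{b_i}\ :\ F(\ell^*)=-F(\ell)\text{ for all }\ell\}.$$
The involution acts on leaves and fibers by exchanging the halves, and it preserves positions and partners. All these objects therefore descend to $T_{i+1}$. Put $\xi_{i+1}=\xi'\oplus\eta$. Its rank is $2\dim T_i+d=\dim T_{i+1}$.

**Step 2: separation.** By induction, $\|\rho_i\|\le(2^i-1)2^{-J}$. At level $i+1$, two leaves in different halves have positions at distance at least
$$2\cdot2^{i-J}-2(2^i-1)2^{-J}=2^{1-J}.$$
Distances within a half are inherited from level $i$. So the leaves of any point of $T_J$ give $2^J$ points of $B$ with the required separation.

**Step 3: $\epsilon(\xi_i)=1$ for every $i$.** This holds for $i=0$. Suppose it holds for $i$. By (E1), $\xi_i$ has a transverse section $s$ with an odd number of zeros.

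The pair $(s(\tau),s(\tau'))$ is a transverse section of $\xi'$ over $T_{i+1}$. Its zero set $Z$ is the quotient of the disjoint union of the spheres $S^d\times\{(\tau,\tau',\sigma)\}$ with $s(\tau)=s(\tau')=0$. On each of these spheres, the fiber of $\eta$ is a fixed vector space. The components of $Z$ are of three kinds.

1. Suppose $(\tau,\tau',\sigma)\ne(\tau',\tau,\sigma^{-1})$. The involution exchanges two spheres, so the component is a sphere on which $\eta$ is trivial of rank $d\ge1$. It contributes $0$.

2. Suppose $\tau=\tau'$ and $\sigma=\sigma^{-1}\ne\mathrm{id}$. The component is $\mathbb RP^d$. Identify $F$ with its restriction to the first half, so that the involution acts by $F\mapsto-F\circ\sigma$. Choose two leaves exchanged by $\sigma$. A function with opposite nonzero values on them, and zero elsewhere, is fixed by this action. It defines a section of $\eta$ with no zero, so the component contributes $0$.

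3. Suppose $\tau=\tau'$ and $\sigma=\mathrm{id}$. The component is $\mathbb RP^d$, and the involution acts by $F\mapsto-F$. Thus $\eta$ is a sum of $d$ tautological line bundles, and the component contributes $1$ by (E3).

There is exactly one component of the third kind for each zero of $s$. By (E2), $\epsilon(\xi_{i+1})=1$.

**Step 4: the coincidences.** For each center $z\in\mathbb R^m$ we define a section $s_i^z$ of $\xi_i$, jointly continuous in $z$ and the base point. Put $s_0^z=0$ and
$$s_{i+1}^z(u,\tau,\tau',\sigma)=\Bigl(s_i^{z+v(u)}(\tau),\ s_i^{z-v(u)}(\tau'),\ F\Bigr),$$
where
$$F(\ell)=G_i\bigl(z+\rho_{i+1}(\ell)\bigr)-G_i\bigl(z+\rho_{i+1}(\ell^*)\bigr).$$
This formula respects the involution, so it defines a section over $T_{i+1}$.

By induction, if $s_i^z(\tau)=0$, then each of $G_0,\dots,G_{i-1}$, restricted to $z+\rho_i(\Lambda_i(\tau))$, takes each of its values at least twice. By Step 3 and (E1), $s_J^0$ has a zero $\tau$. The set $X=\rho_J(\Lambda_J(\tau))$ has the stated properties. ∎

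**Proof of Theorem 4.3.** The first inequality is Proposition A.2, and the last follows from Lemma E.1. For the remaining claims, put $M=\kappa(N)/2$ and suppose $m\ge(k+1)M+1$. We show that two points of $B$ at distance at least $\delta=1/M$ have the same transcript. The error is then at least $1/\kappa(N)$.

Suppose there is no such pair, and take $\varphi_c$ and $g_c$ from Corollary B.3. Define
$$H_c=(\varphi_c,\ \varphi_cg_c):\mathbb R^m\to\mathbb R^{k+1}.$$
By (1),
$$H_c(x)=H_c(x')\text{ and }\|x-x'\|\ge\delta\quad\Longrightarrow\quad\varphi_c(x)=0.\tag{4}$$

Let $J=\lfloor\log_2M\rfloor+1$ and $h_i=\lfloor M/2^i\rfloor\ge1$ for $0\le i<J$. By Legendre's formula, $\sum_ih_i$ is the exponent of $2$ in $(2M)!$, which is at least $N$. We can therefore assign each $c\in\{1,\dots,N\}$ to a level so that level $i$ receives at most $h_i$ indices.

Let $G_i$ be the concatenation of the maps $H_c$ assigned to level $i$, padded with zeros to dimension $b_i=(k+1)h_i$. Then $2^ib_i\le(k+1)M\le m-1$, so Lemma D.1 applies. It gives a nonempty set $X\subset B$ with pairwise distances at least $2^{1-J}\ge1/M=\delta$.

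Take any $x\in X$. For every $c$, some other point of $X$ has the same value of $H_c$ as $x$. By (4), $\varphi_c(x)=0$ for every $c$. This contradicts $\sum_c\varphi_c(x)=1$. ∎

## Appendix E. Round Complexity: Proof of Theorem 4.4

**Lemma E.1.** *For $N\ge1$, the integer $\kappa(N)$ is even, and*
$$\kappa(N)\le N+\lfloor\log_2N\rfloor+1,\qquad\kappa(N)\le N+\lceil\sqrt N\rceil .$$

*Proof.* The exponent of $2$ in $t!$ increases only at even $t$, so $\kappa(N)$ is even. This exponent equals $t$ minus the number of ones in the binary expansion of $t$. An integer smaller than $2^{h+1}-1$ has at most $h$ ones. Hence $\kappa(N)\le N+h$ whenever $N+h<2^{h+1}-1$.

For $h=\lfloor\log_2N\rfloor+1$, we have $N+h\le2^h-1+h<2^{h+1}-1$. For $h=\lceil\sqrt N\rceil$, we have $N+h\le h^2+h<2^{h+1}-1$, where the last inequality holds for all $h\ge1$ by induction. ∎

**Upper bound for every $r$.** Let $n=\bar n_r(m)$. Take a tuple attaining $P_r(n)$ and discard its zero entries. If some entry is odd, place it last. Proposition A.2 then gives capacity at least $P_r(n)/2\ge m$. If all entries are even, first add one to any of them. In both cases,
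$$n_r(m)\le\bar n_r(m)+1.\tag{5}$$

**Proof of (a).** Take an optimal profile with total $n=n_r(m)$, and pad it with leading zeros to length $r$. Padding does not change $N$. Theorem 4.3 gives
$$2m\le(k+1)\kappa(N).\tag{6}$$
Let $k_j$ be the smallest of the first $r-1$ entries. Since $r-1\ge2$, we have $(k_j+1)^2\le N$. Raising $k_j$ by one replaces $N$ with
$$N+\frac N{k_j+1}\ \ge\ N+\lceil\sqrt N\rceil\ \ge\ \kappa(N),$$
where we used that $N/(k_j+1)$ is an integer. By (6), $P_r(n+1)\ge2m$. Thus $\bar n_r(m)\le n_r(m)+1$, and (5) completes the proof. ∎

**Proof of (b).** Let $n=\bar n_r(m)$, so that $P_r(n-1)<2m\le P_r(n)$. We bound the number of $m$ in this range for which $n_r(m)\ne n$.

If $n_r(m)\le n-1$, an optimal profile has $k+1\le n$ and $N\le n^{r-1}$. Theorem 4.3 then gives
$$2m\le P_r(n-1)+n\bigl((r-1)\log_2n+1\bigr).\tag{7}$$

If $n_r(m)>n$, the balanced tuple attaining $P_r(n)$ has no odd entry. All its entries then equal one even number $j\ge2$. Replacing two of them with $j-1$ and $j+1$ creates an odd entry and lowers the product by $(j+1)^{r-2}$. This profile must also fail, so Proposition A.2 gives
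$$2m>P_r(n)-(n+1)^{r-2}.$$

For each $n$, there are therefore $O_r(n\log n+n^{r-2})$ exceptional values of $m$. If $m\le Y$, then $n=O_r(Y^{1/r})$. The number of exceptions up to $Y$ is thus
$$O_r\bigl(Y^{2/r}\log Y+Y^{(r-1)/r}\bigr),$$
which is $o(Y)$ for $r\ge3$. ∎

**Proof of (c).** Since $P_2(n)=\lfloor(n+2)^2/4\rfloor$, we have $\bar n_2(m)=\lceil\sqrt{8m}\rceil-2$. By (5), $n_2(m)\le\sqrt{8m}$.

For the lower bound, take an optimal profile with total $n=n_2(m)$. Then $n=(N-1)+k$, so $N\le n\le\sqrt{8m}$. Theorem 4.3, the AM–GM inequality and Lemma E.1 give
$$\sqrt{8m}\le(k+1)+\kappa(N)\le n+3+\log_2N\le n+\tfrac92+\tfrac12\log_2m.\qquad∎$$

**The three-round example.** For $m=10^6$, the profile $(125,125,125)$ has capacity at least $126^3/2=1{,}000{,}188$. On the other hand, $P_3(374)=1{,}984{,}500$, so the right side of (7) with $n=375$ is below $1{,}992{,}000<2m$. Hence $n_3(10^6)=375$.

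## Appendix F. Scope and Limitations

**Computational model.** Encoders are deterministic, measurements are exact real numbers, and batch sizes are fixed in advance. Randomization changes the problem, since one random continuous measurement already succeeds with high probability (Krieg et al., 2024, Remark 5). We make no claim about the numerical stability or evaluation cost of the construction. The lower bounds also apply to every restricted class of continuous measurements.

**What is exact.** We determine $n(m)$ for every $m$, and $C(\mathbf k)$ whenever $k_r=1$. For odd $k_r\ge3$, the capacity bounds differ by a factor of at most $1+(1+\log_2N)/N$. For even $k_r$ they differ by a further factor $(k_r+1)/k_r$. These gaps account for the additive terms in Theorem 4.4. We do not claim that the error bounds above capacity are sharp.
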